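# Products or Bits: The Price of Ternary Factors in a Degree-2 Unit

Claude

*Autonomous unpublished manuscript*

## Abstract

A degree-2 unit thresholds a weighted count of $n$ input bits plus $R$ products of weighted counts. With real factors, $\lfloor n/2\rfloor$ products reach every quadratic polynomial on the cube. A binarized network deploys ternary factors, and for a target with ternary pair coefficients the obvious construction spends $n-1$ products. We prove that the obvious construction is asymptotically optimal. For uniformly random ternary pair coefficients, with probability tending to one, every ternary unit that outputs the target's sign on all inputs has $(1-o(1))n$ products. At every rank $R\le n$, ternary units realize $3^{\binom n2-\binom{n-R}2+o(n^2)}$ ternary pair matrices, which the same construction attains. The lost factor of two returns at logarithmic precision. If the factors carry twice as many bits as the target's coefficients, then $o(\log n)$ bits leave almost every target at $(1-o(1))n$ products, while a large enough multiple of $\log n$ brings every target down to at most $\lfloor n/2\rfloor$.

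## 1 Introduction

A binarized unit can respond to pairs of inputs if it multiplies weighted counts. Anonymous (2026) develops this unit, compiles it exactly to an integer circuit, and characterizes the number of products a quadratic polynomial needs. That number never exceeds $\lfloor n/2\rfloor$. The characterization is over real factors, and its authors note that only its necessity half carries over to the ternary factors they deploy. This paper measures how far sufficiency fails. Each product is one integer multiplier in the circuit, so the question is what the small alphabet costs in multipliers.

**Two alphabets.** Ternary factors can build any ternary pair matrix one row at a time: multiply $x_1$ by the weighted count of its partners, then $x_2$ by the count of its remaining partners, and so on. We call such a product a *star*, and $n-1$ stars suffice. Real factors need half as many, because one product can cover a positive and a negative eigenvalue. That saving rests on cancellation between dense products. Ternary products can cancel too, and they have parameters to spare: at $R=n/2$ there are $3^{n^2}$ choices of factors for about $3^{n^2/2}$ targets.

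**Three questions.** Does cancellation let ternary products beat stars? If it does not for polynomials, does it help that the unit only has to get a sign right? And how many bits per factor bring the real count back?

**Contributions.** We answer the three in order. **Capacity.** At every rank, ternary products realize as many ternary pair matrices as stars do, up to a factor $2^{o(n^2)}$ (Theorem 3.3, Corollary 3.4). **Threshold.** For a random ternary target, the Boolean function alone already needs $(1-o(1))n$ ternary products (Theorem 3.6). **Precision.** When the factors carry twice the bits of the target, the factor of two returns at $\Theta(\log n)$ bits and not before (Corollary 3.7). The lower bounds are asymptotic in $n$ and concern exact computation.

## 2 Background

**Notation.** Logarithms are to base 2, $n$ is large, and $C$ and all implied constants are absolute. We write $\mathbf H$, $\mathbf H_\infty$, $\mathbf I$ and $\mathbf D$ for entropy, min-entropy, mutual information and relative entropy. A *pair matrix* is a symmetric $n\times n$ matrix with zero diagonal.

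### 2.1 Sums of products: prior bounds

The standard lower bound on the number of products is the inertia bound (Graham & Pollak, 1971; Kratzke et al., 1988). On the cube the diagonal is free, and the bound then cannot exceed $\lfloor n/2\rfloor$ (Anonymous, 2026, Theorem 3.4 and Corollary 3.5). Counting ternary factors stops at about $n/4$. Reducing modulo 2 stops at $n/2$, since every alternating form has a symplectic basis.

Bounds near $n$ are known when cancellation is forbidden. Partitioning the edges of a random graph takes $n-(\log n)^{O(1)}$ complete bipartite graphs (Chung & Peng, 2016; for the second-order term see Alon, 2015, and arXiv:2612.28297). There every part is a subgraph, so one of its sides is small. Signed sums of bicliques, used for compression by Vialle et al. (2026), have no such restriction. We know of no earlier bound for them beyond $(1/2+o(1))n$ on a random graph.

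### 2.2 Tools, and where they come from

Our count uses the pinning lemma (Montanari, 2008; Raghavendra & Tan, 2012), a subgroup version of the density-restoring partition (Göös et al., 2017), and the elimination argument of Odlyzko (1988). The four-point test behind Theorem 3.5 is the summability test of threshold logic (Muroga, 1971).

We also need that a frequent inner product forces a large rectangle, a question of the kind posed by Singer & Sudan (2022). Ben-Sasson et al. (2014) derived such a statement modulo 2 from the polynomial Freiman–Ruzsa conjecture, now a theorem of Gowers et al. (2025). Hunter et al. (2024) applied it to set intersections. Appendix B proves the integer version we use, as a tool and with no attempt at the best exponent. It combines their approach with bias amplification (Bourgain, 2005), flattening (Bourgain & Gamburd, 2008) and a dilation inequality of Green et al. (2023).

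## 3 The bounded unit

### 3.1 The unit and two constructions

**Definition 3.1 (bounded unit).** *A rank-$R$ unit has pre-activation*
$$g(x)=\beta+w^\top x+\sum_{r=1}^R(a_r^\top x)(b_r^\top x),\qquad x\in\{0,1\}^n,$$
*and outputs $\mathbf 1[g(x)>0]$. It is $W$-bounded if every $a_r,b_r$ lies in $\{-W,\dots,W\}^n$. Its pair matrix is $G_{ij}=\sum_r(a_{ri}b_{rj}+a_{rj}b_{ri})$ for $i\ne j$. For a Boolean function $h$, let $\rho_W(h)$ be the least rank of a $W$-bounded unit that outputs $h$, or $\infty$ if none does.*

Ternary factors are the case $W=1$. We allow any real $w$ and $\beta$, which only strengthens the lower bounds. BatchNorm is absorbed into $\beta$ and an overall sign.

A *$T$-bounded target* is a pair matrix $S$ with entries in $\{-T,\dots,T\}$. It defines
$$f_S(x)=\sum_{i<j}S_{ij}x_ix_j,\qquad h_S(x)=\mathbf 1[f_S(x)\ge0].$$
Here $T$ and $W$ are positive integers, and their precisions in bits are $\tau=\log(2T+1)$ and $\omega=\log(2W+1)$.

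**Proposition 3.2 (stars and rounding).** *Let $S$ be any $T$-bounded target. (a) If $W\ge T$, then $\rho_W(h_S)\le n-1$. (b) If $W\ge12n^4T$, then $\rho_W(h_S)\le\lfloor n/2\rfloor$.*

### 3.2 Rank capacity with bounded factors

With $R$ stars we control every pair except those among the last $n-R$ inputs. General bounded products do essentially no better.

**Theorem 3.3 (bounded capacity).** *There is an absolute $\varepsilon_0>0$ with the following property. Let $R\le n$, $W\le n$ and $2\le t\le n^{\varepsilon_0}$, and let $p\le n$ be prime. For each pair $\{i,j\}$ let $\Sigma_{ij}$ be a set of $t$ integers that are distinct modulo $p$. Let $N$ be the number of pair matrices of $W$-bounded rank-$R$ units that have every $G_{ij}\in\Sigma_{ij}$. Then*
$$\log N\le\left[\binom n2-\binom{n-R}2\right]\log t+Cn^2\left(\frac{\omega^2\log^2p}{\log n}\right)^{1/3}.$$

The proof compares two amounts of information. In a ternary unit the factor weights attached to one input hold $O(n)$ bits. Once the weights of a small constant fraction of the inputs are revealed, two further inputs share only $O(1)$ bits on average. But if their weights interact through a form of large rank, forcing their pair coefficient into $\Sigma_{ij}$ takes order $\log n$ shared bits. So most pairs interact with small rank, and almost all the remaining randomness lies in one isotropic subspace. Such a subspace has dimension at most $R$, which leaves $n-R$ directions on which the target has no freedom.

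**Corollary 3.4 (stars attain the capacity).** *(a) For every $R\le n$, the number of ternary pair matrices realized by rank-$R$ ternary units is*
$$3^{\binom n2-\binom{n-R}2+O(n^2/\log^{1/3}n)}.$$
*(b) With probability $1-o(1)$, writing the adjacency matrix of a uniformly random graph on $n$ vertices as a sum of adjacency matrices of complete bipartite graphs, with signs $\pm1$, takes at least $n-Cn/\log^{1/6}n$ terms.*

### 3.3 Can the threshold win the products back?

A unit that outputs $h_S$ need not have pair matrix $S$. For a random target, however, it can only rescale $S$ and change a vanishing fraction of the entries.

**Theorem 3.5 (the sign fixes the pairs).** *Let $T,W\le n^{1/1000}$, and let $S$ be a uniformly random $T$-bounded target. With probability $1-o(1)$, every $W$-bounded unit of rank at most $n$ that outputs $h_S$ satisfies*
$$\sum_{i\ne j}|G_{ij}-cS_{ij}|\le n^{1.97}$$
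*for some integer $1\le c\le n^2$.*

Theorem 3.3 allows arbitrary sets $\Sigma_{ij}$, so it absorbs both the scale and the changes. This gives the main result.

**Theorem 3.6 (products needed).** *There is an absolute $\varepsilon_1>0$ with the following property. Let $T,W\le n^{\varepsilon_1}$, and let $S$ be a uniformly random $T$-bounded target. With probability $1-o(1)$,*
$$\rho_W(h_S)\ \ge\ n-Cn\left(\frac{\omega^2(\tau+\log\log n)^2}{\tau^3\log n}\right)^{1/6}.$$

### 3.4 Where does the factor of two return?

**Corollary 3.7 (products against bits).** *Let $S$ be a uniformly random $T$-bounded target.*

*(a) If $T=1$ and $\omega=o(\sqrt{\log n}/\log\log n)$, in particular for ternary factors, then $\rho_W(h_S)=(1-o(1))n$ with probability $1-o(1)$.*

*(b) Let $W=T^2$. If $\tau=o(\log n)$, then $\rho_W(h_S)=(1-o(1))n$ with probability $1-o(1)$. If $T\ge12n^4$, then $\rho_W(h_S)\le\lfloor n/2\rfloor$ for every $S$.*

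**Scope.** The error terms decay slowly, so these bounds give no number at a fan-in such as 1,152. They also say nothing about the accuracy of a unit trained with a few products.

## 4 Conclusion

Real factors halve the number of products, and on almost every ternary target ternary factors recover only a vanishing share of that saving. This holds for the polynomial and for the output bit. Two gaps remain. We have not found the true order of $n-\rho_1(h_S)$. And when the target stays ternary while the factors widen, we locate the return of the factor of two only between about $\sqrt{\log n}/\log\log n$ and $O(\log n)$ bits.

## A Proofs

Two lemmas come first. A random element $X$ of a coset $K$ in a finite abelian group is *$\lambda$-spread on $K$* if $\Pr(X\in K')\le(|K'|/|K|)^\lambda$ for every coset $K'\subseteq K$ of every subgroup.

**Lemma A.1 (spread partition).** *Let $X$ take values in a coset of a finite abelian group $L$, and let $\lambda>0$. There is a label $\ell=\ell(X)\in\{1,2,\dots\}$ such that, given $\ell=s$, $X$ is $\lambda$-spread on a coset of a subgroup $L_s\le L$, and*
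$$\Pr(\ell=s\mid\ell\ge s)\ge[L:L_s]^{-\lambda},\qquad \mathbf H(\ell)\le\lambda\log|L|+2.$$

*Proof.* Condition on $X$ being still unlabeled, choose a subcoset $K$ maximizing $\Pr(X\in K)|K|^{-\lambda}$, and give its unlabeled points the next label. Comparing $K$ with its subcosets gives spreadness, and comparing it with the whole coset gives the first inequality. Hence $\mathbb E\ell\le|L|^\lambda$. A positive integer variable has entropy at most $\log(e\,\mathbb E\ell)$. ∎

**Lemma A.2 (rectangle).** *There is an absolute $\varepsilon>0$ such that the following holds for large $d$. Let $X,Y$ be independent and finitely supported in $\mathbb Z^d$, with $|X^\top Y|\le d^3$. Suppose $X^\top Y$ takes some value with probability at least $d^{-\varepsilon}$. Then there are subsets $A,A'$ of the two supports, each of probability at least $2^{-d^{1-\varepsilon}}$, with $(x-x')^\top(y-y')=0$ for all $x,x'\in A$ and $y,y'\in A'$.*

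Appendix B proves this lemma.

### Proposition 3.2

*Rows, then rounded eigenvectors.* For (a), write $f_S=\sum_{i<n}x_i\sum_{j>i}S_{ij}x_j$ and take $\beta=1/2$.

For (b) we round the construction of Anonymous (2026). Let $\theta$ be a median eigenvalue of $S$. Then $S-\theta I$ has at most $\lfloor n/2\rfloor$ eigenvalues of each sign, all of modulus at most $2nT$. So on the cube
$$f_S(x)=\frac\theta2\sum_ix_i+\sum_{r\le n/2}\big((u_r+v_r)^\top x\big)\big((u_r-v_r)^\top x\big),\qquad \|u_r\|,\|v_r\|\le\sqrt{nT}.$$
Multiply each factor by $M=6n^3\sqrt T$ and round its entries toward zero. They are then at most $12n^4T$ in modulus. Each scaled linear form is at most $2Mn\sqrt T$ in modulus and moves by at most $n$, so the sum moves by at most $\frac52Mn^3\sqrt T<M^2/2$. With suitable $w$ and $\beta$ we get $|g-M^2(f_S+\frac12)|<M^2/2$, and this unit outputs $h_S$. ∎

### Theorem 3.3

*Pinning, a common isotropic subspace, then elimination.* Assume $N\ge1$. Draw $G$ uniformly from the $N$ matrices, and fix one choice of factors for each. Put
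$$v_i=(a_{1i},\dots,a_{Ri},b_{1i},\dots,b_{Ri}),\qquad \langle(y,z),(y',z')\rangle=y^\top z'+z^\top y'.$$
Then $G_{ij}=\langle v_i,v_j\rangle$. This form is nondegenerate modulo $p$. It becomes a dot product after swapping the halves of one argument, so Lemma A.2 applies to it, padded with zeros to dimension $d=2n$. Take $\varepsilon_0=\varepsilon/2$ and
$$\sigma=\left(\frac{\log^2p}{\omega\log n}\right)^{1/3}.$$
The claimed error term is $C\sigma\omega n^2$, and $\sigma\omega\ge\log^{-1/3}n$. If $\sigma>1/2$, the trivial bound $\log N\le2\omega n^2$ suffices. Assume $\sigma\le1/2$.

*Step 1: pin a few inputs.* For a uniformly random ordering $i_1,\dots,i_n$, let $h_s$ be the average of $\mathbf H(v_{i_{s+1}}\mid v_{i_1},\dots,v_{i_s})$. Then $0\le h_s\le2n\omega$, and $h_s-h_{s+1}$ is the average of $\mathbf I(v_{i_{s+1}};v_{i_{s+2}}\mid v_{i_1},\dots,v_{i_s})$. Some $s\le\sigma n$ therefore has $h_s-h_{s+1}\le2\omega/\sigma$. So there is a fixed set $P$ of inputs with
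$$\mathbf H(v_P)\le2\sigma\omega n^2,\qquad \sum_{i\ne j}\mathbf I(v_i;v_j\mid v_P)\le2\omega n^2/\sigma.\tag{1}$$

*Step 2: most pairs have small rank.* Given $v_P$, apply Lemma A.1 to each $v_i\bmod p$ separately, with $\lambda=d^{-\varepsilon/2}$. This gives a label $\ell_i$ and a subspace $V_i\le\mathbb F_p^{2R}$ determined by $(v_P,\ell_i)$. Given $(v_P,\ell_i)$, the vector $v_i\bmod p$ is $\lambda$-spread on a coset of $V_i$. For $\Theta=(v_P,\ell_1,\dots,\ell_n)$,
$$\mathbf H(\Theta)\le2\sigma\omega n^2+n(\lambda d\log p+2)=O(\sigma\omega n^2).\tag{2}$$
Call an ordered pair $(i,j)$ *bad* if $i=j$, or if the form has rank above $\kappa=2d^{1-\varepsilon/2}$ on $V_i\times V_j$.

Let $i\ne j$, and fix values of $v_P,\ell_i,\ell_j$ that make the pair bad. Draw $X$ from the law of $v_i$ given $(v_P,\ell_i)$, and independently $Y$ from the law of $v_j$ given $(v_P,\ell_j)$. We claim that every value of $\langle X,Y\rangle$ has probability below $d^{-\varepsilon}$. Otherwise Lemma A.2 supplies sets $A,A'$. By spreadness, their affine hulls modulo $p$ have codimension at most $d^{1-\varepsilon}/\lambda=\kappa/2$ in the two cosets. The directions of these hulls are orthogonal, so the rank is at most $\kappa$, a contradiction.

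Now consider the event that $(i,j)$ is bad and $\langle v_i,v_j\rangle\in\Sigma_{ij}$. If $v_i$ and $v_j$ were independent given $v_P$, it would have probability at most $td^{-\varepsilon}\le d^{-\varepsilon/2}$. Under their true law the second condition always holds. Data processing gives
$$\Pr\big((i,j)\text{ is bad}\big)\cdot\tfrac\varepsilon2\log d\le\mathbf I(v_i;v_j\mid v_P)+1.$$
Let $\gamma=\gamma(\Theta)$ be $1/\log n$ plus the fraction of bad pairs. By (1),
$$\mathbb E\gamma=O\!\left(\frac{\omega}{\sigma\log n}\right).\tag{3}$$

*Step 3: one subspace serves all inputs.* For each value of $\Theta$ we find a subspace $V\subseteq V^\perp$ with
$$\frac1n\sum_i\dim\big((V_i+V)/V\big)=O(n\sqrt\gamma).\tag{4}$$
If $\gamma>1/4$, take $V=0$. Otherwise let $m=\lfloor1/(2\sqrt\gamma)\rfloor$, so that $1\le m^2\le\log n$. Draw $2m$ independent uniform indices. Let $U$ be the sum of the subspaces $V_i$ at the first $m$ indices, and $U'$ the sum at the others.

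As independent summands are added, the expected increments of dimension are nonincreasing and total at most $d$. Hence
$$\frac1n\sum_i\Big[\dim\big((V_i+U)/U\big)+\dim\big((V_i+U')/U'\big)\Big]$$
has mean at most $2d/m$, and is at most $4d/m$ with probability at least $1/2$. With probability at least $1-m^2\gamma\ge3/4$, no pair across the two samples is bad. Fix a draw with both properties.

The form then has rank at most $m^2\kappa$ on $U\times U'$, and so on $U\cap U'$. Let $V$ be its radical on $U\cap U'$. Then $V\subseteq V^\perp$, and the average codimension of $V_i\cap V$ in $V_i$ is at most $4d/m+m^2\kappa=O(n\sqrt\gamma)$. This is (4).

Let $\Theta'$ consist of $\Theta$, the class of every $v_i$ in $\mathbb F_p^{2R}/V$, and every $\langle v_i,v_i\rangle\bmod p$. Given $\Theta$, each $v_i\bmod p$ lies in a known coset of $V_i$. So (2), (3), (4) and Jensen's inequality give
$$\mathbf H(\Theta')=O\!\left(\sigma\omega n^2+n^2\log p\,\sqrt{\frac{\omega}{\sigma\log n}}\right)=O(\sigma\omega n^2).\tag{5}$$

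*Step 4: eliminate.* Nondegeneracy gives $\dim V\le R$. The space
$$K=\Big\{z\in\mathbb F_p^n:\ \sum_iz_iv_i\in V^\perp\Big\}$$
is determined by $\Theta'$ and has dimension at least $n-R$. The form is well defined on $V^\perp/V$, so $\Theta'$ also determines $\sum_{i,j}z_iz'_j\langle v_i,v_j\rangle\bmod p$ for all $z,z'\in K$.

By row reduction there are a set $I$ of $n-R$ coordinates and vectors $z^{(i)}\in K$, for $i\in I$, that agree with the unit vectors $e_i$ on $I$. Take $z=z^{(i)}$ and $z'=z^{(j)}$ for distinct $i,j\in I$. Then $G_{ij}\bmod p$ is determined by $\Theta'$ and the entries of $G$ that have an index outside $I$. That residue determines $G_{ij}\in\Sigma_{ij}$. Therefore
$$\log N=\mathbf H(G)\le\mathbf H(\Theta')+\left[\binom n2-\binom{n-R}2\right]\log t,$$
and (5) finishes the proof. ∎

### Corollary 3.4

*Two choices of alphabet.* For (a), stars give the lower bound, and Theorem 3.3 with $W=1$ and $t=p=3$ gives the upper bound. For (b), a signed biclique is a ternary product. With $t=p=2$, the fraction of graphs that need at most $n-k$ terms is at most $2^{-\binom k2+O(n^2/\log^{1/3}n)}$. ∎

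### Theorem 3.5

*A four-point test, applied to each row.* Write $f=f_S$ and $m=\lfloor n^{0.55}\rfloor$. The following hold with probability $1-o(1)$.

1. $\|S\|\le CT\sqrt n$.
2. Every row has at least $n/(6T)$ entries equal to 1, and any two rows are both nonzero in at least $n/3$ positions.
3. $|f(x)|\le n^{0.85}$ for every $x$ with at most $m+1$ ones.

The first is the standard norm bound for symmetric matrices with independent centered bounded entries (Vershynin, 2018, Section 4.4). The others follow from Hoeffding's inequality and a union bound. In the third there are at most $\exp(n^{0.56})$ vectors, each failing with probability at most $2\exp(-n^{0.59})$.

*Step 1: every small move is available.* Consider $x\in\{0,1\}^n$ with at most $n^{0.9}$ ones, $v\in\{0,\pm1\}^n$ with at most $m$ nonzero entries, and an index $i$ with $x_i=v_i=0$. Call the triple *admissible* if $x+v\in\{0,1\}^n$, some index has $(x_j,v_j)=(1,0)$, and some index has $(x_j,v_j)=(0,1)$. Call $j\ne i$ *free* if $x_j=v_j=0$, and put
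$$\xi_j=\big((Sx)_j,\ S_{ij},\ (Sv)_j\big).$$
We claim that with probability $1-o(1)$, for every admissible triple and every $z\in\mathbb Z^3$ with $\|z\|_\infty\le T+1$, two distinct free indices satisfy $\xi_j+\xi_{j'}=z$.

Fix the triple. The $\xi_j$ at free indices are independent, with a common symmetric law $\nu$. The index $i$ and the two indices in the definition show that $\nu$ has the uniform law on $\{-T,\dots,T\}^3$ as a convolution factor. So a shift by $z$ moves $\nu$ by at most $1-(T/(2T+1))^3\le26/27$ in total variation.

By Chebyshev's inequality, the box with half-sides $n^{0.46},T,n^{0.46}$ has $\nu$-mass $1-o(1)$. It contains $o(n)$ lattice points. Split the free indices into two groups of size at least $n/3$. The probability that one group's samples miss some subset of the box of mass at least $1/200$ is at most $2^{o(n)}(199/200)^{n/3}=e^{-\Omega(n)}$. Outside these two events, the sets $A_1,A_2$ of attained values each have mass at least $0.99$. Then $\nu(z-A_2)\ge0.99-26/27>0.01$, so $z-A_2$ meets $A_1$. There are only $e^{o(n)}$ triples, which proves the claim.

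Fix $S$ with all these properties, and fix a unit as in the theorem.

*Step 2: the test.* We show that if $v\in\{0,\pm1\}^n$ has at most $m$ nonzero entries, $v_i=0$ and $s\in\{\pm1\}$, then
$$(Sv)_i=8Ts\quad\Longrightarrow\quad s\,(Gv)_i>0.\tag{6}$$
Negating $v$ and $s$ if necessary, assume $v$ has a positive entry. Let $x$ be the indicator of the negative entries of $v$ and of one further index $j\ne i$ with $v_j=0$. The triple is admissible. Track
$$F(x)=\big(f(x),\ f(x+e_i)-f(x),\ f(x+v)-f(x)\big),\qquad F^*=s\,(2T,-4T,-4T).$$
Initially $\|F^*-F(x)\|_\infty\le3n^{0.85}$. Switching on two free indices adds $\xi_j+\xi_{j'}+(S_{jj'},0,0)$ to $F(x)$.

Apply Step 1 repeatedly, with $z$ equal to $F^*-F(x)$ clipped to $[-T-1,T+1]^3$. After at most $3n^{0.85}$ moves, the last two coordinates of $F(x)$ agree with $F^*$ and the first is within $T$ of it. The triple stays admissible throughout. At this point $sf$ is positive at $x$ and $x+e_i+v$, and negative at $x+e_i$ and $x+v$. Since the unit outputs $h_S$,
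$$s\,(Gv)_i=s\big[g(x)+g(x+e_i+v)-g(x+e_i)-g(x+v)\big]>0.$$

*Step 3: each row has a scale.* Fix $i$. Let $c_i$ be a median of the values $G_{ij}$ with $S_{ij}=1$, chosen among those values, and put $E_j=G_{ij}-c_iS_{ij}$. Take any set $U$ of $u=\lfloor m/(10T)\rfloor$ indices other than $i$, and set $v_j=-\operatorname{sgn}E_j$ on $U$.

Bring $(Sv)_i$ to $8T$ using at most $T(u+8)$ further indices with $S_{ij}=1$. To raise it, set $v_j=1$ at indices with $E_j\le0$; to lower it, set $v_j=-1$ at indices with $E_j\ge0$. At least $n/(12T)-u$ indices of each kind are available, and $v$ has at most $m$ nonzero entries. By (6),
$$0<(Gv)_i\le8Tc_i-\sum_{j\in U}|E_j|.$$
Thus $c_i\ge1$, and averaging over $U$ gives
$$\sum_j|G_{ij}-c_iS_{ij}|\le8Tc_in/u\le CT^2n^{0.45}c_i.\tag{7}$$

*Step 4: the scales are small and agree.* By (7) and property 2, $\sum_jG_{ij}S_{ij}\ge c_in/4$. On the other hand
$$\sum_{i,j}G_{ij}S_{ij}=2\sum_ra_r^\top Sb_r\le2n^2W^2\|S\|.$$
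So $\sum_ic_i\le CTW^2n^{1.5}$, and (7) summed over $i$ is at most $CT^3W^2n^{1.95}\le n^{1.96}$.

Since $G$ is symmetric, the sum of $|c_i-c_j|$ over ordered pairs with $S_{ij}\ne0$ is at most $2n^{1.96}$. Any two rows are both nonzero in at least $n/3$ positions, so the triangle inequality gives $\sum_{i,i'}|c_i-c_{i'}|\le12n^{1.96}$. Some $c=c_{i'}$ therefore has $\sum_i|c_i-c|\le12n^{0.96}$, and
$$\sum_{i\ne j}|G_{ij}-cS_{ij}|\le(1+12T)n^{1.96}\le n^{1.97}.$$
Finally, $c$ is an entry of $G$, so $c\le2nW^2\le n^2$. ∎

### Theorem 3.6

*A union bound over scales and changes.* Take $\varepsilon_1=\min(\varepsilon_0/2,1/1000)$. Outside the exceptional event of Theorem 3.5, a unit of rank $n-k$ that outputs $h_S$ has $G=cS+E$. Here $1\le c\le n^2$, and $E$ is an integer matrix with $\sum|E_{ij}|\le n^{1.97}$. There are $2^{O(n^{1.97}\log n)}$ such pairs $(c,E)$.

Fix one. By Chebyshev's estimates, the product of the primes in $(2T,\,C(T+\log n)]$ exceeds $n^2$, so one of them, $p$, does not divide $c$. The set $\Sigma_{ij}=c\{-T,\dots,T\}+E_{ij}$ then consists of $2T+1$ integers that are distinct modulo $p$. The map $S\mapsto cS+E$ is injective, and units of smaller rank can be padded with zero products. So Theorem 3.3 gives
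$$\Pr\big(\rho_W(h_S)\le n-k\big)\le o(1)+2^{-\tau\binom k2+O(\eta n^2)},\qquad \eta=\left(\frac{\omega^2(\tau+\log\log n)^2}{\log n}\right)^{1/3}.$$
Take $k=\lceil Cn\sqrt{\eta/\tau}\rceil$ with $C$ large. If $k>n$ there is nothing to prove. ∎

### Corollary 3.7

*Substitution.* Proposition 3.2 gives the upper bounds. The fraction in Theorem 3.6 is $O(\omega^2(\log\log n)^2/\log n)$ in case (a). In case (b) we have $\omega\le2\tau$, so it is $O((\tau+(\log\log n)^2)/\log n)$. Both tend to zero. ∎

## B A frequent inner product forces a large rectangle

This appendix proves Lemma A.2. For a random element $A$ of a finite abelian group, with an independent copy $A'$, put $\mathbf d(A)=\mathbf H(A-A')-\mathbf H(A)\ge0$. We use four published facts.

- **(F1)** $\mathbf H(A+A')\le\mathbf H(A)+3\mathbf d(A)$ (Tao, 2010, Theorem 1.10).
- **(F2)** $\mathbf d(\pi A)\le\mathbf d(A)$ for every homomorphism $\pi$ (Green et al., 2023, Proposition 1.4).
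- **(F3)** Let $(X_1,X_2)$ be exchangeable, let $Z=X_1+X_2$, and let $A_z$ have the law of $X_1$ given $Z=z$. Then $\mathbb E_z\mathbf d(A_z)\le3\mathbf I(X_1;X_2)+2\mathbf H(Z)-2\mathbf H(X_1)$ (Gowers et al., 2025, Lemma A.2).
- **(F4)** For $A$ in $\mathbb F_2^k$ there is a subspace $L$ with $\mathbf H(A\bmod L)+\frac12(\dim L-\mathbf H(A))\le6\mathbf d(A)$ (Gowers et al., 2025, Theorem 1.8).

The left side of (F4) is the Ruzsa distance from $A$ to the uniform law on $L$. Since $0\le\mathbf H(A\bmod L)$ and $\mathbf H(A)\le\mathbf H(A\bmod L)+\dim L$, both $\mathbf H(A\bmod L)$ and $\dim L-\mathbf H(A)$ are at most $12\mathbf d(A)$.

Cross-entropy is at least min-entropy. With data processing, this gives for every map $\pi$
$$\mathbf H(\pi A)\ge\mathbf H_\infty(\pi X)-\mathbf D(A\|X).\tag{8}$$
Write $X^+=X_1+X_2-X_3-X_4$ for independent copies $X_i$ of $X$. This operation commutes with homomorphisms and never lowers min-entropy.

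**Lemma B.1 (flattening).** *If $\mathbf H_\infty(X)\ge h$ and $\mathbf H_\infty(X^+)\le h+\Delta$, then some $A$ has $\mathbf d(A)\le3\Delta$, $\mathbf D(A\|X)\le3\Delta$ and $\mathbf H(A)\le h+3\Delta$.*

*Proof.* By Cauchy–Schwarz the largest atom of $X^+$ is at zero. Condition the four copies on $X^+=0$. The relative entropy of the conditioned law from the product law is $\mathbf H_\infty(X^+)$. Under the conditioned law put
$$Z=X_1+X_2,\quad \alpha=\mathbf H(X_1),\quad \kappa=\mathbf D(X_1\|X),\quad I=\mathbf I(X_1;X_2),\quad I'=\mathbf I(X_1;Z).$$
The pairs $(X_1,X_2)$ and $(X_3,X_4)$ are independent and identically distributed given $Z$, so the joint entropy is $4\alpha-2I-\mathbf H(Z)$. Also $\mathbf H(Z)=\alpha-I+I'$. Hence $\mathbf H_\infty(X^+)=\alpha+4\kappa+I+I'$, and
$$(\alpha+\kappa-h)+3\kappa+I+I'\le\Delta.$$
All four terms are nonnegative, the first by (8).

With $A_z$ as in (F3), consider the three nonnegative quantities
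$$\mathbf d(A_z),\qquad \mathbf D(A_z\|X),\qquad \mathbf H(A_z)+\mathbf D(A_z\|X)-h.$$
Their means are at most $I+2I'$, $\kappa+I'$ and $\alpha+\kappa-h$. These sum to at most $3\Delta$, so some $z$ makes all three at most $3\Delta$. ∎

**Lemma B.2 (growth).** *Let $X$ be $\lambda$-spread on an abelian group $Q$ of order $2^m$ with $2^lQ=0$, where $0<\lambda\le1/2$ and $l\ge1$. After $O(l+\log(1/\lambda))$ applications of $X\mapsto X^+$, the min-entropy is at least $3m/4$.*

*Proof.* Say that $X$ has *rate* $\mu$ if $\mathbf H_\infty(\pi X)\ge\mu k$ for every surjective homomorphism $\pi:Q\to\mathbb F_2^k$. It starts with rate $\lambda$.

We first show that if $X$ has rate $\mu\le0.9$, then $X^+$ has rate $1.001\mu$. Suppose some $\pi$ violates this. Apply Lemma B.1 to $\pi X$ with $h=\mu k$ and $\Delta=\mu k/1000$. By (F4) some subspace $L$ has $\dim L\le\mu k+39\Delta$ and $\mathbf H(A\bmod L)\le36\Delta$. But (8) gives
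$$\mathbf H(A\bmod L)\ge\mu(k-\dim L)-3\Delta\ge0.1\mu k-42\Delta=58\Delta,$$
a contradiction. So rate $0.9$ is reached in $O(\log(1/\lambda))$ steps, and it persists.

Next we record the dilation inequality. Let $A$ take values in a finite abelian group $\Gamma$. Take independent copies $A_1,A_2$. Let $(A_3,A_4)$ be a conditionally independent copy of that pair given $A_1-A_2$, and let $A_0$ be a further copy independent of all four. Then
$$A_0+2A_1=(A_0-A_4)+(A_1+A_2)+A_3.$$
So $A_0+2A_1$ is a function of $(A_0,A_1)$, and also of the three summands on the right. Those two tuples together determine all five variables, whose joint entropy is $4\mathbf H(A)-\mathbf d(A)$. Submodularity and (F1) give $\mathbf H(A_0+2A_1)\le\mathbf H(A)+5\mathbf d(A)$. The left side is at least $\mathbf H(A\bmod2\Gamma)+\mathbf H(2A)$, so
$$\mathbf H(A)-\mathbf H(2A)\ge\mathbf H(A\bmod2\Gamma)-5\mathbf d(A).\tag{9}$$

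Now let $X$ have rate $0.9$ and $h=\mathbf H_\infty(X)<3m/4$. Put $\Delta=\mathbf H_\infty(X^+)-h$ and take $A$ from Lemma B.1. Each group $2^jQ/2^{j+1}Q$ is an elementary abelian quotient of $Q$. So (8), (9) and (F2) give
$$\mathbf H(2^jA)-\mathbf H(2^{j+1}A)\ge0.9\log[2^jQ:2^{j+1}Q]-18\Delta.$$
Summing over $0\le j<l$ gives $0.9m-18l\Delta\le\mathbf H(A)\le0.75m+3\Delta$. Thus $\Delta\ge m/(140l)$, and $O(l)$ further steps suffice. ∎

**Lemma B.3 (anti-concentration).** *There is an absolute $C_0\ge1$ with the following property. Let $q=2^l\ge2$ and $0<\lambda\le1/2$. Let $X,Y$ be independent and $\lambda$-spread on finite abelian groups $L,L'$, and let $B:L\times L'\to\mathbb Z/q$ be bilinear. Put*
$$L_0=\{x\in L:\ B(x,y)\text{ is even for all }y\in L'\}.$$
*If $\log[L:L_0]\ge(q/\lambda)^{C_0}$, then $\Pr(B(X,Y)=0)\le2/q$.*

*Proof.* By Fourier inversion it suffices to show that $\phi(X,Y)=|\mathbb E\,e^{2\pi iuB(X,Y)/q}|$ is at most $1/q$ for each nonzero $u\in\mathbb Z/q$. Quotient $L$ and $L'$ by the left and right kernels of $uB$. The quotients are dual groups of a common order $2^m$, annihilated by $q$, and the images of $X,Y$ are $\lambda$-spread on them. The left kernel lies in $L_0$, so $m\ge(q/\lambda)^{C_0}$.

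Hölder's inequality, once in each variable, gives $\phi(X,Y)^{16}\le\phi(X^+,Y^+)$. By Lemma B.2, both images have min-entropy at least $3m/4$ after $s=O(\log(q/\lambda))$ steps. Cauchy–Schwarz and Parseval then give
$$\phi(X,Y)^{16^s}\le2^{m/2}\,2^{-3m/8}\,2^{-3m/8}=2^{-m/4}.$$
For $C_0$ large we have $m\ge4l\cdot16^s$, so $\phi(X,Y)\le1/q$. ∎

### Lemma A.2

*One binary digit per round.* Set
$$\varepsilon=\frac1{20C_0},\quad \delta=d^{-\varepsilon},\quad \lambda=d^{-2\varepsilon},\quad J=\lceil\log(5d^3)\rceil,\quad \zeta=\frac{\delta}{6J}.$$
Choose $q=2^l$ with $32\delta^{-4}<q\le64\delta^{-4}$. Then $(q/\lambda)^{C_0}\le\sqrt d$ for large $d$. Let $\Gamma=(\mathbb Z/2^{J+l})^d$. The *density* of a rectangle $A\times A'$ is the conditional probability of the frequent value on it.

After $j$ rounds we hold sets $A,A'$ whose images in $\Gamma$ lie in cosets of subgroups $L,L'$, with three properties:

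- $2^j$ divides $x^\top y$ for all $x\in L$ and $y\in L'$.
- The density is at least $\delta-3j\zeta$.
- $\Pr(X\in A)\ge(\zeta^22^{-\sqrt d})^j[\Gamma:L]^{-\lambda}$, and likewise for $A'$ and $L'$.

At $j=0$ take the two supports and $L=L'=\Gamma$.

For a round with $j<J$, apply Lemma A.1 to the image of $X$ given $A$ and to the image of $Y$ given $A'$. On each side discard the labels $s$ with $\Pr(\ell\ge s)<\zeta$, which removes relative mass below $\zeta$. Some remaining pair of pieces has lost at most $2\zeta$ in density. Pass to those pieces and their subgroups. A piece with subgroup $L_s$ keeps at least a fraction $\zeta[L:L_s]^{-\lambda}$ of the mass.

Draw $X,X'$ from the new $A$ and $Y,Y'$ from the new $A'$, independently under the conditional laws. The density is at least $\delta/2$. By Cauchy–Schwarz twice, all four inner products equal the frequent value with probability at least $(\delta/2)^4>2/q$. On that event $(X-X')^\top(Y-Y')=0$. The two differences are $\lambda$-spread on $L$ and $L'$. So Lemma B.3, applied to $B(x,y)=2^{-j}x^\top y\bmod q$, forces $[L:L_0]\le2^{\sqrt d}$.

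Split $A$ along the cosets of $L_0$, discard the parts of relative mass below $\zeta2^{-\sqrt d}$, and keep the remaining part of highest density. This loses at most $\zeta$ more in density. Replacing $L$ by $L_0$ gives the three properties for $j+1$.

After $J$ rounds, every $(x-x')^\top(y-y')$ with $x,x'\in A$ and $y,y'\in A'$ is divisible by $2^J\ge5d^3$. Its modulus is at most $4d^3$, so it is zero. The negative logarithm of the probability of each set is at most
$$J\big(\sqrt d+2\log(1/\zeta)\big)+\lambda d(J+l)=O(d^{1-2\varepsilon}\log d),$$
which is below $d^{1-\varepsilon}$ for large $d$. ∎
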